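# A distributed approximation scheme for T-Join in a near-optimal number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The known distributed algorithms for minimum cost T-Join are primal-dual and have ratio $2$ or $2+\varepsilon$. We show that the problem admits a distributed approximation scheme. We work in the synchronous model with $O(\log n)$-bit messages (CONGEST), with non-negative integer costs bounded by a polynomial in $n$. Our randomized algorithm computes with high probability a $(1+\varepsilon)$-approximate $T$-join using $(D+\sqrt n)(\log n)^{O(1/\varepsilon^2)}$ rounds and $m(\log n)^{O(1/\varepsilon^2)}$ messages, in a network with $n$ nodes, $m$ edges and diameter $D$. For fixed $\varepsilon$, the number of rounds matches the known worst-case lower bound up to polylogarithmic factors. With the same communication we obtain:

(i) A $(1+\varepsilon)$-approximation for Chinese Postman.

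(ii) A $(3/2+\varepsilon)$-approximation for Traveling Salesman in the shortest path metric of the network.

In both cases the tour is output as an Eulerian multigraph.

## 1 Introduction

### 1.1 Problems considered and results

A basic question in distributed network design is whether a network can find a solution as good as a centralized one while communicating little. Nutov and Sadeh [19] studied it for the primal-dual method, and obtained ratio $2$ for Steiner Forest, Point to Point Connection and T-Join in $O(nD)$ rounds. The first two problems are NP-hard. T-Join is solvable in polynomial time, so here the factor $2$ is lost only to the method. We show that it can be replaced by $1+\varepsilon$, with essentially the number of rounds needed to approximate one shortest path.

The network is a connected graph $G=(V,E)$ with $n$ nodes, $m$ edges and hop diameter $D$. In each synchronous round, $O(\log n)$ bits can be sent over every edge. Costs are non-negative integers bounded by a polynomial in $n$, and $d$ denotes distance with respect to the costs. Each node initially knows its ID, its incident costs, and whether it is a terminal. At the end it knows its incident solution edges.

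For an edge set $J$, let $\partial J$ be its set of odd degree nodes. Sums of sets and of walks are taken modulo $2$, which never increases the cost.

**T-Join**
*Instance:* A graph $G$ with edge costs $c$, and a set $T\subseteq V$ of terminals with $|T|$ even.
*Objective:* Find a minimum cost $T$-join, namely $J\subseteq E$ with $\partial J=T$.

Let $\mathsf{opt}$ denote the minimum cost. A *step* stands for $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages, where $\tilde O$ hides polylogarithmic factors. We rely on the following known results.

**Proposition 1.1** *Each of the following takes $\mathrm{poly}(\log n/\delta)$ steps.*

*(a) [13, 21] Computing a minimum spanning forest; computing minima and sums over the components of a subgraph; computing sums over ancestors and descendants in a forest.*

*(b) [21, 22] Given $X\subseteq V$, computing a forest rooted at $X$ in which every $v$ has depth $p(v)\le(1+\delta)d(v,X)$. Computing a function $\varphi$ with $d(v,X)/(1+\delta)\le\varphi(v)\le d(v,X)$ and $|\varphi(u)-\varphi(v)|\le d(u,v)$ for all $u,v$.*

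*(c) [20, 21] Given $r$, computing $O(\log n)$ families of node-disjoint trees of diameter $r\log^{O(1)}n$, so that the nodes of every ball of radius $r$ lie in one of the trees.*

*Moreover [14], a $(1-\delta)$-approximate maximum weight matching in any graph can be computed in $\mathrm{poly}(\log n/\delta)$ rounds.*

In (b) we call $\delta$ the *accuracy*, $\varphi$ a *potential* for $X$, and the root $a(v)$ of $v$ its *label*.

We also use auxiliary graphs whose nodes are simulated by nodes of $G$. Each auxiliary edge is internal to a simulating node or runs along an edge of $G$. The *load* is at most $\kappa$ if there are at most $\kappa n$ nodes and $\kappa m$ edges, and at most $\kappa$ edges run along any edge of $G$. Adding the edges of $G$, and an edge from each auxiliary node to its host, all at prohibitive cost, gives a network of diameter at most $D+2$. Hence all our procedures apply to auxiliary graphs with overhead $\mathrm{poly}(\kappa)$.

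Our main result is the following.

**Theorem 1.2** *For any $\varepsilon\in(0,1)$,* T-Join *admits a randomized algorithm that with high probability has ratio $1+\varepsilon$ and uses $(D+\sqrt n)(\log n)^{O(1/\varepsilon^2)}$ rounds and $m(\log n)^{O(1/\varepsilon^2)}$ messages.*

The case $|T|=2$ is the shortest path problem. For it, any constant ratio requires $\tilde\Omega(D+\sqrt n)$ rounds in the worst case [9]. So for fixed $\varepsilon$ the number of rounds is optimal up to polylogarithmic factors.

Taking for $T$ the odd degree nodes of $G$ [11], or of a minimum spanning tree [7], we get:

**Corollary 1.3** *With the same communication and success probability,* Chinese Postman *admits ratio $1+\varepsilon$, and* Traveling Salesman *in the metric $d$ admits ratio $3/2+\varepsilon$. The output is a connected spanning Eulerian multigraph, given by the multiplicity of each edge.*

Theorem 1.2 is derived from two algorithms with additive error. The first is effective when no terminal is far from a place where its parity can be absorbed.

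**Theorem 1.4** *Let $S$ be a set of* sinks, *and let $T$ be a set of $N$ nodes, each within distance $L$ of $S$. Call $J$ feasible if $\partial J$ and $T$ agree outside $S$. For $\delta\in(0,1/3]$, a feasible set whose expected cost exceeds the minimum by $O(\delta LN)$ can be computed in $\mathrm{poly}(\log n/\delta)$ steps.*

The second removes the restriction on distances.

**Theorem 1.5** *Let the costs be positive integers and let $1/\log^2n\le\varepsilon<1$. Given a tree $F$ that contains $T$ and has cost $O(n\log^2n)$, a $T$-join of expected cost $\mathsf{opt}+O(\varepsilon\,c(F))$ can be computed in $(\log n)^{O(1/\varepsilon)}$ steps. Node-disjoint instances can be solved simultaneously, with $\mathsf{opt}$ and $c(F)$ replaced by their sums.*

The difficulty in Theorem 1.5 is that parity can be transmitted over long distances through many cheap edges. The key observation is that at most locations and scales, the neighborhood of $F$ looks like a line. A linear stretch interacts with the rest of the graph through one bit, so we solve it for both values of the bit and replace it by one edge. The remaining places are connected by extra paths. Their cost is charged to the amount by which $F$ can be shortened when it is viewed at a coarser scale, and these amounts telescope.

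Theorems 1.4, 1.5 and 1.2 are proved in Sections 2, 3 and 4, respectively. Two subroutines below, for maximal matchings and for nets, are repeated until they succeed, so step bounds hold with high probability.

| Problem | Approximation | Rounds | Messages |
|---|---|---|---|
| T-Join [19] | $2$ | $O(nD)$ | $O(n^2\log D)$ |
| T-Join [8] | $2+\varepsilon$ | $\tilde O(D+\sqrt n)$ | – |
| T-Join | $1+\varepsilon$ | $\tilde O(D+\sqrt n)$ | $\tilde O(m)$ |
| Chinese Postman | $1+\varepsilon$ | $\tilde O(D+\sqrt n)$ | $\tilde O(m)$ |
| Traveling Salesman | $3/2+\varepsilon$ | $\tilde O(D+\sqrt n)$ | $\tilde O(m)$ |

Table 1: Previous and new bounds, for fixed $\varepsilon$. Rows with no reference are from this paper and are randomized.

### 1.2 Related work

Edmonds and Johnson [11] solved T-Join by matching methods; see [6] for centralized running times and their role in Christofides' algorithm. Goemans and Williamson [12] gave the primal-dual $2$-approximation that underlies [19]. Lenzen and Patt-Shamir [17] gave faster distributed versions for Steiner Forest.

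The closest earlier result is by Coupette, Montaseri and Lenzen [8]. They obtain ratio $2+\varepsilon$ for every proper function by $\tilde O(1/\varepsilon)$ computations of approximate shortest paths, spanning forests, root paths and function values. For T-Join all of these are covered by Proposition 1.1. We know of no earlier sublinear-round algorithm with ratio below $2$ for general $T$. The matching algorithm of Huang and Su [14] does not give one by itself: it may leave some terminals unmatched, and joining even two of them can cost as much as $\mathsf{opt}$.

Several ideas are borrowed. Section 2 builds a sparse graph containing a good matching by repeated repricing, in the spirit of [1, 3], with the update rule of [24]. In Section 3, random cutting and rerouting follow Arora [2]. Paying for a cheap subgraph selected by shifting follows Baker [4] and Klein [16]. Lemma 3.2 is a discrete relative of the theorems of Jones [15] and Schul [23] on the flatness of curves of finite length. Section 4 adapts the prize-collecting clustering of Bateni, Hajiaghayi and Marx [5], using geometrically growing radii as in [8, 17].

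## 2 Proof of Theorem 1.4

Scale the costs so that $L=1$. Assume that $1/\delta$ is an integer and $T\cap S=\emptyset$. Let $\pi(v)\le2$ be the depth of $v\in T$ in a forest rooted at $S$ with accuracy $\delta$. For $u,v\in T$ put
$$g(uv)=\pi(u)+\pi(v)-d(u,v)\le4,$$
and let $M^*$ be a matching on $T$ that maximizes $g$.

A feasible set contains edge-disjoint paths joining each terminal to another terminal or to a sink. So its cost is at least $\sum_v\pi(v)-g(M^*)-\delta N$. Conversely, given a matching and a walk for each of its pairs, adding the forest paths of the unmatched terminals gives a feasible set. It therefore suffices to find a matching with $g$-weight $g(M^*)-O(\delta N)$, together with walks of cost at most $d(u,v)+\delta$.

We cannot list all pairs. Instead we construct a sparse set of pairs that contains such a matching.

### 2.1 A greedy matching

**Lemma 2.1** *Given $A\subseteq T$ and numbers $\alpha(v)\in[-6,2]$, one can compute in $\mathrm{poly}(\log n/\delta)$ steps a matching $X$ on $A$, and walks of load $\mathrm{poly}(\log n/\delta)$, so that:*

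*(i) each $uv\in X$ has a walk of cost at most $\min\{d(u,v),\alpha(u)+\alpha(v)\}+\delta$;*

*(ii) any two unmatched $u,v\in A$ have $d(u,v)>\alpha(u)+\alpha(v)$.*

**Proof:** Attach to each $v\in A$ a pendant edge $vv'$ of cost $3-\alpha(v)\ge1$. Then $d(u',v')=d(u,v)+6-\alpha(u)-\alpha(v)$. Call $v'$ *live* while $v$ is unmatched. Let $\sigma=\delta/\lceil\log^Cn\rceil$ for a large constant $C$.

We run stages $t=1,1+\sigma,\dots,6-\sigma$. At the start of stage $t$, live nodes are pairwise more than $t$ apart. The stage matches some pairs by walks of cost at most $t+\delta$, and leaves the live nodes more than $t+\sigma$ apart. Removing the pendant edges from the walks then gives (i) and (ii).

In stage $t$, compute a forest rooted at the live nodes with accuracy $\sigma/10$, and the trees of Proposition 1.1(c) for $r=3\sigma$. An edge $xy$ is *direct* if $a(x)\ne a(y)$ and $p(x)+c(xy)+p(y)\le t+2\sigma$. A *port* of one of the trees is an oriented edge $xz$ with $z$ in the tree and $p(x)+c(xz)\le t/2+3\sigma$. Its *owner* is $a(x)$.

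Suppose that live $u',v'$ have $d(u',v')\le t+\sigma$. We claim that they label the ends of a direct edge, or own ports of a common tree. On a shortest path between them, let $x$ be the last node within $t/2-\sigma$ of $u'$, and let $y$ be the first node within $t/2-\sigma$ of $v'$. Every live node other than $u'$ is more than $t/2+\sigma$ from $x$. Hence $a(x)=u'$ and $p(x)\le d(u',x)+0.3\sigma$, and symmetrically for $y$. If $x,y$ are consecutive, then $xy$ is direct. Otherwise the nodes between them lie in a ball of radius $3\sigma$, hence in one tree. The path edges from $x$ and from $y$ into this set are the required ports.

First match a maximal set of pairs given by direct edges. Then, for each family of trees, repeat the following $O(\log n)$ times.

- Delete the ports of matched nodes.
- In each tree, pair up all but at most one of the remaining ports by edge-disjoint tree paths. A tree edge is used if the number of ports below it is odd, and each node pairs its ports and used edges locally.
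- If two paired ports have the same owner, delete one of them. The other pairs are candidates. Match a maximal set of candidates with pairwise disjoint owners.

Every pair loses a port, so eventually each tree has at most one port of a live node. A live node never loses its last port in a tree. By the claim, live nodes are now more than $t+\sigma$ apart. Each new walk costs at most $t+6\sigma$ plus the diameter of a tree, hence at most $t+\delta$.

Maximal matchings are found by Luby's algorithm [18] with random priorities on the candidates. An iteration needs a minimum over the nodes of each label, and an exchange along the edge-disjoint tree paths. The latter is an aggregation over private copies of these paths. Finally, each tree of the labeling forest serves at most one walk per stage, so a stage adds load $O(\log^2n)$. □

### 2.2 The algorithm

Set $\lambda=\delta^2/8$, $W=8/(\delta\lambda^2)$, $\xi=\delta/W^2$ and $I=5/(\xi\delta)$. We maintain prices $y(v)$, initially $0$, and a set of *stored* pairs, initially empty. A stored pair keeps the first walk found for it. Define $\hat g(uv)$ like $g(uv)$ but with the cost of this walk, so $g-\delta\le\hat g\le g$. The *reduced* weight of $uv$ is its weight minus $y(u)+y(v)$.

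Iteration $t=1,\dots,I$ is as follows.

1. Among stored pairs of positive reduced $\hat g$-weight, compute a matching $M_t$ whose reduced $\hat g$-weight is within $O(\delta N)$ of the maximum.
2. Call a pair *saturated* if it belongs to at least $\delta^2I/W$ of $X_1,\dots,X_{t-1}$. Sample every terminal with probability $\lambda$. Let $A$ consist of the sampled terminals that have no sampled saturated partner. Apply Lemma 2.1 with $\alpha=\pi-y-2\delta$, call the matching $X_t$, and store its pairs.
3. Let $z_t=M_t+WX_t$, as a real vector on pairs, and let $z_t(v)$ be its degree at $v$. Update $y(v)\leftarrow\max\{0,\;y(v)+\xi(z_t(v)-1)\}$.

At the end, output a $(1-\delta)$-approximate maximum $\hat g$-weight matching of stored pairs. The stored walks have load $\mathrm{poly}(\log n/\delta)$. So we can simulate the algorithm of [14] on the stored pairs, with weights rounded to multiples of $\delta$, within the claimed number of steps.

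Pairs of $X_t$ have reduced $\hat g$-weight at least $2\delta$. Thus a terminal of price above $4$ is unmatched in both $M_t$ and $X_t$, and prices never exceed $5$. The update rule gives
$$\sum_tz_t(v)\le I+5/\xi=(1+\delta)I.\tag{1}$$
In particular, each terminal has at most $2/\delta^2$ saturated partners.

Fix the history before iteration $t$, and let $y_t$ be the current prices. The saturated pairs of $M^*$ are available to $M_t$. Pairs of reduced $g$-weight below $4\delta$ contribute $O(\delta N)$ in total. Let $k$ be the number of other pairs of $M^*$. Each lies in $A$ with probability at least $\lambda^2/2$, and then by Lemma 2.1(ii) one of its ends is matched. So $\mathbb E|X_t|\ge\lambda^2k/4$, and the expected reduced $\hat g$-weight of $WX_t$ is at least $4k$. Consequently
$$\mathbb E\Big[\hat g(z_t)+\sum_vy_t(v)(1-z_t(v))\Big]\ge g(M^*)-O(\delta N).$$
The update rule also gives $y_{t+1}(v)^2\le y_t(v)^2-2\xi y_t(v)(1-z_t(v))+\xi^2W^2$. Summing over $t$ yields $\sum_ty_t(v)(1-z_t(v))\le\delta I/2$. Hence the average $\bar z$ of the vectors $z_t$ satisfies $\mathbb E\,\hat g(\bar z)\ge g(M^*)-O(\delta N)$.

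It remains to show that $\bar z/(1+3\delta)$ lies in the matching polytope [10]. Its degrees are at most $1$ by (1). The vector $\bar z$ is an average of matchings plus a vector with entries at most $\delta^2+W/I\le2\delta^2$, because saturated pairs are not selected again. Let $U$ be an odd set.

- If $|U|\le1/\delta$, the total of $\bar z$ inside $U$ is at most $(1+2\delta^2|U|)(|U|-1)/2$.
- If $|U|>1/\delta$, it is at most $(1+\delta)|U|/2$.

Both bounds are at most $(1+3\delta)(|U|-1)/2$. So the stored pairs contain a matching of $\hat g$-weight $\hat g(\bar z)-O(\delta N)$.

The proof of Theorem 1.4 is complete.

## 3 Proof of Theorem 1.5

### 3.1 The algorithm

Let $\ell$ be the power of two with $\ell/4<c(F)\le\ell/2$. Attach to $F$ a new pendant path of cost $\ell/2$, and subdivide $F$ into unit edges. Now $F$ has at most $\ell$ edges and contains two nodes at distance at least $\ell/2$. The load is polylogarithmic.

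Instances with the same $\ell$ are run together. We analyze one instance; for several, the bounds are summed, as the error in Theorem 1.4 is linear in $N$.

Set
$$\eta=10^{-3},\qquad K=\lceil10^4\log^3n\rceil,\qquad k=\lceil1/\varepsilon\rceil+2,\qquad\delta=K^{-k-5}.$$
Choose $i_0$ uniformly from $\{3,\dots,k+2\}$. Let $R_0=1$ and $R_j=K^{i_0+(j-1)k}$ for $j=1,\dots,f$, where $f\ge0$ is as large as possible subject to $R_j\le\ell/K^2$ for these $j$. Then $f=O(\log n)$, $K^3\le R_j/R_{j-1}\le K^{k+2}$, and $\ell/R_f\le K^{k+4}$. Each power of $K$ occurs among $R_1,\dots,R_f$ with probability at most $1/k$.

The instance of *level* $j$ has:

- a set $H_j\subseteq V(F)$ of $O(\ell/R_j)$ *hubs*;
- terminals $T_j\subseteq H_j$;
- a set $\Lambda_j$ of at most $2|H_j|$ *links*, which are new edges of non-negative cost between hubs at distance at most $11R_j$.

It asks for a $T_j$-join in $G+\Lambda_j$. Distances always refer to $G$ without links. Level $0$ has $H_0=V(F)$, $T_0=T$ and no links.

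Level $j$ is built from level $j-1$ in five stages. Write $R=R_j$ and $\rho=R/K$.

**1. A net.** Find $Q\subseteq V(F)$ whose nodes are pairwise more than $R$ apart, with every node of $F$ within $4R$ of $Q$. Since the balls of radius $R/2$ around $Q$ are disjoint, $|Q|=O(\ell/R)$.

To find $Q$, start with all nodes of $F$ undecided. For $b=2^{\lceil\log(\ell+1)\rceil},\dots,2,1$, repeat the following $O(\log n)$ times, using forest depths of accuracy $1$ as distance estimates. Each undecided node becomes a candidate with probability $1/(4b)$. A candidate withdraws if, for some bit of the IDs, its estimated distance to the candidates that differ from it in this bit is at most $2R$. The others join $Q$. Nodes at estimated distance at most $4R$ from $Q$ become decided.

Suppose each undecided node has at most $b$ undecided nodes within $2R$, counting itself, and $v$ has more than $b/2$. With probability at least $1/16$, one of them is the only candidate within $2R$ of itself or of $v$, and then $v$ becomes decided. So with high probability the bound $b$ halves in each pass, and finally all nodes are decided.

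**2. Random hubs.** Compute a forest and a potential for $Q$, with accuracy $\eta$. Each $q\in Q$ picks an integer $t\in[1,R/10]$ uniformly. Let $h(q)$ be the node of least ID in $F$ with label $q$ and potential in $[t,t+1]$. It exists because $F$ has unit edges and leaves the ball of radius $R/4$ around $q$. Put $H_j=\{h(q):q\in Q\}$.

We have $d(q,h(q))\le R/8$. So hubs are more than $3R/4$ apart, and every node of $F$ is within $4.2R$ of a hub. The potential is $1$-Lipschitz, and at most one hub can come within $R/4$ of a given node. Hence, given $Q$, for every node $x$ and every $s\ge1$,
$$\Pr[d(x,h(q))\le s]=O(s/R),\qquad\Pr[d(x,H_j)\le s]=O(s/R).\tag{2}$$

**3. Pieces.** With accuracy $\eta$, compute a forest rooted at $H_j$ with labels $a(v)$ and depths $p(v)$, a potential $\varphi$ for $H_j$, and a potential $\psi$ for $V(F)$. Then choose an integer $\theta\in[\rho,2\rho]$ uniformly.

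- A node $v$ is *inner* if $\varphi(v)\le\theta$.
- A node $v$ is *outer* if $\varphi(v)>\theta$ and $\psi(v)\le\eta\varphi(v)$.
- An edge $uv$ is *kept* if both ends are inner and $c(uv)\le\rho$, or both are outer and $c(uv)\le\eta\min\{\varphi(u),\varphi(v)\}$.

The *pieces* are the components formed by the inner and outer nodes and the kept edges. Every node of $F$ is in a piece. Nodes in pieces have $p(v)\le5R$, and an inner piece has only one label. A kept edge with different labels $a,b$ gives, through the forest, a walk from $a$ to $b$ of cost at most $11R$.

**4. Local problems.** Two hubs are *neighbors* if they are labels of a common piece. A hub is *light* if it has at most two neighbors, and every piece in which it is a label has at most two labels. A piece is *free* if it has exactly two labels and both are light. Otherwise it is *tied*.

Each kept edge of a tied piece that has different labels defines a pair of hubs. Take a spanning forest of these pairs, and add its edges to $\Lambda_j$ with cost $0$. Call them *bought* links and let $\beta_j$ be their number. The components of this forest, including single hubs, are the *classes*. All labels of a tied piece lie in one class.

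There is a local problem for each class, built from its tied pieces, and for each pair $ab$ of light neighbors, built from their free pieces. Its graph consists of:

- these pieces;
- the links of $\Lambda_{j-1}$ that have both ends in one of these pieces;
- a private copy of the forest tree of each of its hubs, with every node of the pieces joined to its copy at cost $0$.

Its terminals are the nodes of $T_{j-1}$ in the pieces. In a class problem, the copies of the hubs are sinks. A pair problem has two versions $i=0,1$. The copy of $b$ is the sink, and the copy of $a$ is an additional terminal if and only if $i=1$.

**5. The new instance.** Every terminal is within $16R$ of a sink. Apply Theorem 1.4 twice: to the disjoint union of the class problems and the versions $0$, and to the disjoint union of the versions $1$. The total expected excess over the local optima is $O(\delta R\cdot\ell/R_{j-1})=O(\ell/K)$.

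Take the class solutions and the cheaper solution of each pair problem, and let $A_j$ be their total cost. Let $X$ be their sum in $G+\Lambda_{j-1}$, where copies are mapped to originals. Put $T_j=T_{j-1}+\partial X\subseteq H_j$. For each pair problem add a link $ab$ to $\Lambda_j$, whose cost is the absolute difference between the costs of its two solutions.

**Returning a solution.** Solve level $f$ by Theorem 1.4, with one hub as the sink and $L=\ell$. The expected error is $O(\delta\ell^2/R_f)=O(\ell/K)$.

A $T_j$-join $Y$ is turned into a $T_{j-1}$-join as follows. Replace its bought links by their walks. For every other link of $Y$, delete it and switch the corresponding pair problem to its other solution; this changes parities exactly at the two ends of the link. Then add the resulting local solutions. The cost is at most $c(Y)+A_j+11R_j\beta_j$. So if $\mathsf{opt}_f$ is the optimum of level $f$, the output has expected cost at most
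$$\mathbb E\Big[\mathsf{opt}_f+\sum_jA_j\Big]+11\,\mathbb E\sum_jR_j\beta_j+O(\ell/K).\tag{3}$$

**Communication.** To realize links, glue to each hub a copy of its forest tree with all costs $0$. Represent a link $ab$ by a copy of a kept edge with labels $a,b$, placed between these two copies and given the cost of the link. Each hub takes part in at most three local problems. Thus all graphs used have constant load over the subdivided graph, at every level. Lightness is tested by collecting up to three distinct labels per piece and per tree. All remaining operations are in Proposition 1.1. The total is $\mathrm{poly}(\log n/\delta)=(\log n)^{O(1/\varepsilon)}$ steps.

### 3.2 The cost of cutting into pieces

**Lemma 3.1** $\mathbb E[\mathsf{opt}_f+\sum_jA_j]\le\mathsf{opt}+O(\varepsilon\ell)$.

**Proof:** We construct families $\mathcal P_j$ of *strands* whose sum is a $T_j$-join. A strand is a link of $\Lambda_j$, used at most once, or a shortest path in $G$ between two hubs of $H_j$. Its *span* is the distance between its ends. The family $\mathcal P_0$ consists of shortest paths of total cost $\mathsf{opt}\le\ell$ that pair up $T$.

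Consider a strand of $\mathcal P_{j-1}$ with ends $x,y$ and span $s$. It is *intact* if it is a path inside a piece of level $j$, or a link with both ends in one piece. Otherwise it is *broken*. We claim that if it is broken, then
$$\text{(i) } s\le\rho\text{ and }|\varphi(x)-\theta|\le s,\qquad\text{or}\qquad\text{(ii) }\varphi(x)\le2s/\eta.$$
Suppose neither holds, and consider any shortest $xy$-path. If $s\le\rho$ and $\varphi(x)<\theta-s$, its nodes are inner and its edges are kept. Otherwise $\varphi(x)>\theta+s$. Then each of its nodes $v$ has $\varphi(v)>\theta$ and $\psi(v)\le s\le\eta\varphi(v)$, so its nodes are outer and its edges are kept. This proves the claim.

It follows that a broken strand with $s\le10^{-5}R$ has both ends within $R/4$ of one hub, so $a(x)=a(y)$. This applies to all links.

Replace every broken strand by the forest paths from $x$ to $a(x)$ and from $y$ to $a(y)$. If $a(x)\ne a(y)$, also add a shortest $a(x)a(y)$-path, called its *successor*. The cost grows by at most $2(p(x)+p(y))$.

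In case (i) this increase is $O(\rho)$, and by (2) the case has probability $O(\rho/R)\cdot O(s/\rho)$. In case (ii) the increase is $O(\min\{s,R\})$, and the probability is $O(\min\{1,s/R\})$. So the expected increase is
$$O\big(s/K+\min\{s^2/R,\;R\}\big).\tag{4}$$

The intact strands and the forest paths form a feasible solution to each class problem, and to one version of each pair problem. Let $P$ be the sum of these solutions. Let $X^*$ be the sum of the algorithm's solutions to the same problems and versions. The cost of the latter exceeds that of the former by at most the total excess in Stage 5. Moreover, $\partial P+\partial X^*$ is a set of hubs that meets every class in an even number of nodes, so it equals $\partial Z$ for a set $Z$ of bought links.

Let $\mathcal P_j$ consist of the successors, the set $Z$, and the links of the pair problems in which $X^*$ and $X$ use different versions. Its odd degree nodes are
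$$(T_{j-1}+\partial P)+(\partial P+\partial X^*)+(\partial X^*+\partial X)=T_j.$$
Also, $c(\mathcal P_j)+A_j$ is the cost of the successors plus the cost of the solutions that make up $X^*$. Hence $\mathbb E[c(\mathcal P_j)+A_j-c(\mathcal P_{j-1})]$ is at most $O(\ell/K)$ plus the expected sum of (4) over $\mathcal P_{j-1}$.

The links of $\mathcal P_{j-1}$ have total span $O(\ell)$, and each has span $O(R_{j-1})$. They contribute $O(\ell/K)$.

Now follow a path of $\mathcal P_0$, of cost $s_0$, through its successors. Its successor in $\mathcal P_j$ has span at most $s_0+10(R_1+\dots+R_j)\le s_0+11R_j$. It exists only if $s_0+11R_{j-1}\ge10^{-5}R_j$, which forces $R_j=O(s_0)$. So all its successors have span $O(s_0)$. Since $\sum_i\min\{s_0^2/K^i,K^i\}=O(s_0)$, averaging over $i_0$ bounds its total contribution by $O(s_0\log n/K+s_0/k)$.

Summing over all paths and levels gives $O(\ell\log n/K+\ell/k)=O(\varepsilon\ell)$. □

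### 3.3 The cost of the bought links

In this subsection, for the analysis only, all edges of $G$ are subdivided into unit edges. Let $\tau(r)$ be the minimum number of edges in a subtree of $G$ that comes within distance $r$ of every node of $F$. The function $\tau$ is non-increasing and at most $\ell$.

**Lemma 3.2** *For a level with $R_j=R$, let $\Delta=\tau(R/K^2)-\tau(K^2R)$. Then $\mathbb E[R\beta_j]=O(\Delta+\ell/K)$.*

**Proof:** *A straightened tree.* Let $B$ attain $\tau(R/K^2)$. Let $Z$ be a maximal set of nodes of $B$ that are pairwise more than $KR$ apart. Since $R\le\ell/K^2$, the tree $B$ leaves the ball of radius $KR/2$ around each of them. So $|Z|=O(\ell/(KR))$.

Let $B^*$ be a tree containing $Z$ that minimizes $|B^*\cap B|+(1+\eta)|B^*\setminus B|$, where we count edges. It comes within $K^2R$ of every node of $F$, so $|B^*|\ge|B|-\Delta$. Comparing it with $B$ gives $\eta|B^*\setminus B|\le|B|-|B^*|\le\Delta$. Call the edges of $B\setminus B^*$ *stray*. Their number is $|B|-|B^*|+|B^*\setminus B|=O(\Delta)$.

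Cut $B^*$ at $Z$ and at its branching nodes into $O(|Z|)$ paths, called *arcs*. Write $\gamma(v)=d(v,B^*)$, and fix a nearest node $v^*\in B^*$ for each $v$. We use two facts.

(A) *Let $x$ lie on an arc, more than $1000R$ along it from both ends. If $y\in B^*$ and $d(x,y)\le500R$, then $y$ lies on the same arc, at most $(1+\eta)d(x,y)$ along it from $x$.*

Indeed, the $xy$-path in $B^*$ starts with a subpath of the arc that ends at $y$ or at an end of the arc. Replacing this subpath by a shortest $xy$-path keeps $Z$ connected. By the choice of $B^*$, the subpath has length at most $(1+\eta)d(x,y)$, so it ends at $y$.

(B) *If $x\in V(F)$ and $\eta\rho\le s\le\gamma(x)$, then the open ball of radius $s$ around $x$ contains at least $s/2$ stray edges.*

Indeed, start at a node of $B$ within $R/K^2$ of $x$, and walk along $B$ towards $Z$. At least $s-R/K^2-1\ge s/2$ edges are traversed inside the ball, and none is in $B^*$.

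*Most hubs are clean.* Call $q\in Q$ *regular* if $\gamma(q)\le R/10$ and $q^*$ is more than $2000R$ along its arc from both ends. By (B), only $O(\Delta/R)$ nodes of $Q$ have $\gamma(q)>R/10$. For the others, the nodes $q^*$ are pairwise more than $0.8R$ apart. So $O(\Delta/R+|Z|)$ nodes of $Q$ are irregular. By (A), any ball of radius $200R$ contains $O(1)$ regular nodes.

Call the hub $h=h(q)$ *clean* if $q$ is regular and
$$\gamma(x)\le\eta\max\{d(x,h),\rho\}\quad\text{for all }x\in V(F)\text{ with }d(x,h)\le10R.$$
Fix a regular $q$, and consider the nodes $x\in V(F)$ with $d(x,q)\le11R$ and $\gamma(x)>\eta\rho$. If $h(q)$ is not clean, it is within $\gamma(x)/\eta$ of such an $x$.

Scan these nodes by decreasing $\gamma(x)$. Select $x$ if its open ball of radius $\gamma(x)$ is disjoint from those selected before. An unclean $h(q)$ is then within $(2+1/\eta)\gamma(x)$ of a selected $x$. By (2), this has probability $O(\sum\gamma(x)/R)$, with the sum over the selected nodes. By (B), the sum is at most twice the number of stray edges within $23R$ of $q$.

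Each stray edge is counted for $O(1)$ regular nodes. So the expected number of unclean hubs is $O(\Delta/R+|Z|)$.

*Hubs with clean surroundings are light.* Let $a$ be a hub, call the hubs within $30R$ of $a$ *nearby*, and suppose that all of them are clean. We show that $a$ is light.

Consider nodes $v$ with $d(v,a)\le30R$ and $\gamma(v)\le R$. By (A), all their nodes $v^*$ lie on one arc, more than $1000R$ from its ends. Let $t(v)$ be the position of $v^*$ along this arc. By (A) again,
$$\big|\,|t(u)-t(v)|-d(u,v)\,\big|\le\eta\,d(u,v)+2\gamma(u)+2\gamma(v).\tag{5}$$
Nearby hubs have $\gamma\le\eta\rho$. So their positions differ pairwise by at least $0.7R$, and they divide the line into *gaps*.

Let $v$ be an outer node with $d(v,a)\le20R$. Its label is nearby. The node of $F$ closest to $v$ is within $1.01\eta\varphi(v)$ of $v$, and within $1.02\varphi(v)$ of that label. Since the label is clean and $\varphi(v)>\rho$, we get $\gamma(v)\le3\eta\varphi(v)$. Every nearby hub $h$ has $d(v,h)\ge\varphi(v)$, so (5) gives
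$$(1-9\eta)\,d(v,h)\le|t(v)-t(h)|\le(1+9\eta)\,d(v,h).\tag{6}$$
This has two consequences.

- The label of $v$ is an end of the gap that contains $t(v)$. Otherwise some nearby hub has its position between $t(v)$ and $t(a(v))$. By (6) and $d(v,a(v))\le5R$, that hub is closer to $v$ than $a(v)$ by at least $0.6R$. This contradicts the accuracy of the forest.
- If $uv$ is a kept edge between two such nodes, then $t(u)$ and $t(v)$ are in the same gap. Indeed, (5) gives $|t(u)-t(v)|\le14\eta\varphi(v)$, while by (6) the position of each nearby hub differs from $t(v)$ by at least $(1-9\eta)\varphi(v)$.

Now traverse an outer piece from a node labeled $a$. This node lies in one of the two gaps that end at $a$. Let $b$ be the other end of this gap, if there is one. Inductively, every node reached lies in this gap and has label $a$ or $b$. The induction stays within $20R$ of $a$: the first occurrence of $b$ shows that $d(a,b)\le11R$, so all nodes reached are within $16R$ of $a$, and kept edges cost less than $R$. Thus every piece with label $a$ has at most one other label, and there are at most two possibilities for it. So $a$ is light.

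*Conclusion.* If $ab$ is a bought link, then $a$ or $b$ is not light, and $d(a,b)\le11R$. So both ends are within $41R$ of an unclean hub. Each unclean hub has $O(1)$ clean hubs within this distance. As the bought links form a forest, $\mathbb E\beta_j=O(\Delta/R+|Z|)$, and the lemma follows. □

Averaging over $i_0$, we get
$$\mathbb E\sum_jR_j\beta_j=O\Big(\frac1k\sum_{i\ge3}\big(\tau(K^{i-2})-\tau(K^{i+2})\big)+\frac{\ell\log n}{K}\Big)=O(\varepsilon\ell),$$
because the sum telescopes to at most $4\ell$. Together with Lemma 3.1, this bounds (3) by $\mathsf{opt}+O(\varepsilon\ell)$.

The proof of Theorem 1.5 is complete.

## 4 Proof of Theorem 1.2

We may assume $\varepsilon\ge1/\log n$, since otherwise the claimed bounds allow collecting the graph at one node. It suffices to obtain expected cost $(1+O(\varepsilon))\mathsf{opt}$. Indeed, by Markov's inequality applied to the excess over $\mathsf{opt}$, the best of $O(\log n)$ runs then has ratio $1+O(\varepsilon)$ with high probability, and we rescale $\varepsilon$.

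Use [8] to compute an acyclic $T$-join $J_0$ with $c(J_0)\le3\,\mathsf{opt}$. If its cost is $0$ we are done. Otherwise replace each $c(e)$ by $\lfloor c(e)/u\rfloor+1$, where $u=\varepsilon c(J_0)/(3n)$. Some optimal join is acyclic, so this loses a factor of at most $1+\varepsilon$. The costs are now positive integers, and $c(J_0)\le4\,\mathsf{opt}=O(n/\varepsilon)$.

We split the instance into parts, each with a cheap tree. We maintain a partition of $V$ into *clusters*, and a forest $\Phi$ whose components span them. Initially $\Phi=J_0$. Each component $C$ that has an edge is *active* and has budget $c(C)/\varepsilon$. The other clusters are inactive.

While an active cluster exists, run phases $i=0,1,\dots$, with $r=2^i$.

1. Contract the clusters, by giving their edges cost $0$. Compute a forest rooted at the active clusters with accuracy $1$. Let $U$ be the set of clusters of depth at most $2r$. It contains all clusters within distance $r$ of an active one.
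2. Merge the clusters of $U$ along the forest edges, and along all edges of cost at most $r$ between them. Add to $\Phi$ these forest edges and a minimal set of further *merging edges*. The clusters formed from $U$ are the *clusters of phase $i$*.
3. Each cluster of phase $i$ receives the budgets of its active constituents and pays $r$. If its budget is still positive, it is active. Otherwise it is inactive, and its terminals that are not yet in any group form a new *group*. We call it the *cluster of this group*.

There are $O(\log n)$ phases. Both ends of any path in $J_0$ that joins two terminals end up in the same group. Let $F$ be the union, over the groups, of the minimal subtree of $\Phi$ that spans the group. It is computed by subtree sums, one phase at a time.

**Lemma 4.1** $c(F)=O(\mathsf{opt}/\varepsilon)$.

**Proof:** Let $a_i$ be the number of active clusters at the start of phase $i$. Payments of clusters that stay active are covered by the budgets. So $\sum_i2^ia_i\le a_0+2c(J_0)/\varepsilon=O(\mathsf{opt}/\varepsilon)$.

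Let $F_i$ be the forest obtained from $F$ by contracting the clusters present at the start of phase $i$. Its leaves are active, because the terminals of an inactive cluster belong to groups inside that cluster. In particular, all leaves of $F_{i+1}$ are among the at most $a_i$ clusters of phase $i$. So the degrees of these clusters in $F_{i+1}$ sum to at most $2a_i$.

Phase $i$ adds fewer than $a_i$ merging edges, each of cost at most $2^i$. Since $F_i$ has no inactive leaf, each forest edge of phase $i$ that belongs to $F$ lies on the root path of an end of a merging edge or of an edge of $F_{i+1}$. There are at most $4a_i$ such paths, each of cost at most $2^{i+1}$. So phase $i$ contributes at most $9\cdot2^ia_i$ to $c(F)$, and $J_0$ contributes at most $4\,\mathsf{opt}$. □

**Lemma 4.2** *There are joins for the groups, each inside the cluster of its group, of total cost $(1+O(\varepsilon))\mathsf{opt}$.*

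**Proof:** Decompose each of $J_0$ and an optimal join $J^*$ into edge-disjoint paths that pair up $T$. Together these paths form closed walks that alternate between the two joins, of total cost at most $5\,\mathsf{opt}$. Fix such a walk $W$. Call a $J_0$-path of $W$ *lost* if $W$ is not contained in the cluster of the group of its ends.

The $J_0$-paths of $W$ that are not lost belong to a single group. Indeed, once the cluster of one group contains $W$, every terminal on $W$ is in a group, so no later group has a terminal on $W$.

We claim that the lost paths cost at most $10\varepsilon\,c(W)$. Mark a cluster of phase $i$ if it contains a lost path whose ends were in no group at the start of that phase. Unmarked active constituents bring positive budgets into marked clusters, and the cluster of a group ends with a non-positive budget. So the marked clusters together pay at least $1/\varepsilon$ times the cost of the lost paths.

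Let $C$ be a marked cluster of phase $i$. The walk $W$ visits an active constituent of $C$, and later leaves $C$ for the first time by an edge $e$. In the contracted graph, this portion of $W$, including $e$, costs more than $2^i$; otherwise the other end of $e$ would have been merged into $C$. So either $c(e)>2^{i-1}$, or $W$ has cost more than $2^{i-1}$ on edges that become internal to $C$ in phase $i$.

An edge becomes internal only once, so payments of the second kind total at most $2c(W)$. An edge leaves at most two clusters in each phase, so payments of the first kind total at most $8c(W)$. This proves the claim.

Join the ends of each lost path by that path. If $W$ has $J_0$-paths that are not lost, join their ends by the sum of the $J^*$-paths and the lost paths of $W$. This sum lies inside the cluster of their group. Over all walks, the cost is at most $\mathsf{opt}+2\cdot10\varepsilon\cdot5\,\mathsf{opt}$. □

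The clusters form a laminar family. So for each component $F'$ of $F$, the cluster of its last group contains $F'$ and the clusters of all its groups. Consider the instance consisting of the subgraph induced by this cluster, the tree $F'$, and the terminals $T\cap V(F')$. Instances whose last groups were formed in the same phase are node-disjoint. Thus all instances are solved by $O(\log n)$ applications of Theorem 1.5, with $\varepsilon^2$ in place of $\varepsilon$.

The sum of the solutions is a $T$-join. By Lemmas 4.1 and 4.2, its expected cost is at most
$$(1+O(\varepsilon))\mathsf{opt}+O(\varepsilon^2c(F))=(1+O(\varepsilon))\mathsf{opt}.$$
The number of steps is $(\log n)^{O(1/\varepsilon^2)}$.

The proof of Theorem 1.2 is complete.
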